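\documentclass[abstract=true,10pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2.5cm]{geometry}
\allowdisplaybreaks

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lip}{\mathrm{Lip}_c}
\DeclareMathOperator{\logit}{logit}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[Theorem]{Example}
\newtheorem{remark}[Theorem]{Remark}

\title{On one-generator families of bivariate copulas closed under the star product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Maislinger and Trutschnig showed that lower semilinear (LSL) copulas, unlike extreme-value copulas, form a class that is closed under the star product (Markov product). Both classes are given by a formula $C(x,y)=\Phi(x,y,f(\omega(x,y)))$ in which a univariate generator $f$ is evaluated at a single point. We classify the families of this form that are closed under the star product and under transposition. We assume that some generator can be perturbed freely, that the copula depends smoothly and monotonically on the generator, and that $\omega$ has open range and is $C^1$ without critical points on either side of the diagonal. There are exactly three maximal families: the LSL copulas, their survival copulas, and the copulas
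$$xy+\Lambda\big(x(1-y),\,y(1-x)\big),$$
where $\Lambda$ is an arbitrary tail dependence function. The third family appears to be new, and on it the star product is convolution of measures on the real line. Hence every tail dependence function occurs in a stationary Markov chain whose copulas are explicit at all lags. For these chains we also find the exact distribution of every order statistic. It depends only on the sequence of tail dependence coefficients.
\end{abstract}

\noindent\textbf{\textit{Keywords }} Copula, Markov product, lower semilinear copula, tail dependence function, order statistics

\section{Introduction}

If two consecutive observations of a stationary Markov chain have copula $C$, then two observations at lag $n$ have copula $C^{*n}$, the $n$-th power of $C$ under the star product of Darsow, Nguyen and Olsen \cite{DNO}. One would therefore like to have classes of copulas that are given by a simple formula, are large enough for modelling, and are closed under this product. The two standard classes with a univariate generator, Archimedean and extreme-value copulas, are not closed (see \cite{MT}, and \cite{La} for a related negative result).

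The lower semilinear (LSL) copulas of Durante et al.\ \cite{DKMS} are the copulas of the form
$$C(x,y)=\min\{x,y\}\,f(\max\{x,y\}).$$
Maislinger and Trutschnig \cite{MT} discovered that their class $\C^{LSL}$ is closed under the star product, and used this to find the limits of iterates. The result has since been applied to Chatterjee's rank correlation \cite{FLS}, and $\C^{LSL}$ remains one of very few nonparametric classes known to be closed (see \cite{DFT}). Others are the completely dependent copulas, copulas whose densities are expanded in a fixed orthonormal system \cite{AGM}, and copulas with rotational dependence \cite{LZ}.

Here we ask which other formulas behave like the semilinear one. Semilinear, extreme-value and Archimax copulas all have the form
\begin{equation}\label{eq:form}
C_f(x,y)=\Phi\big(x,y,f(\omega(x,y))\big),
\end{equation}
where $\Phi$ and $\omega$ are fixed and the generator $f$ varies. We speak of a \emph{one-generator family} if the conditions of Definition \ref{def:one} hold. In brief, some generator can be perturbed in all directions, $C_f$ depends smoothly and monotonically on $f$, and $\omega$ has open range and is $C^1$ without critical points on either side of the diagonal. We do not assume that the family is convex, that its members are symmetric, or that it contains any particular copula.

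Our main result (Theorem \ref{thm:main}) concerns one-generator families that are closed under the star product. Unless $\omega$ depends on one coordinate only, such a family is contained in $\C^{LSL}$, in the class $\C^{USL}$ of upper semilinear copulas, or in the class $\C^{OH}$ of copulas
\begin{equation}\label{eq:OH}
C(x,y)=xy+\Lambda\big(x(1-y),\,y(1-x)\big),\qquad \Lambda \text{ homogeneous of degree one},
\end{equation}
which we call \emph{odds-homogeneous}. The exceptional case cannot occur if the family is also closed under transposition, that is, under time reversal of the chain.

The third class is as rich as the class of extreme-value copulas. Formula \eqref{eq:OH} defines a copula precisely when $\Lambda$ is a tail dependence function, so $\C^{OH}$ is indexed by all Pickands functions. On $\C^{OH}$ the star product is convolution (Theorem \ref{thm:star}). For the corresponding Markov chains a single identity gives the distribution of every order statistic, for every sample size and at every level (Theorem \ref{thm:order}).

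Two lines of earlier work are close to $\C^{OH}$. Siburg and Strothmann \cite{SS} introduced a Markov product of tail dependence functions, and Smith \cite{Sm} studied extremes of Markov chains by approximating them with random walks at high levels. Both describe a limit in the tail, whereas in $\C^{OH}$ the same calculus is exact on the whole unit square. Secondly, the Pareto processes of Yeh, Arnold and Robertson \cite{YAR} (see also \cite{Ar,Fe}) turn out to have odds-homogeneous copulas. We have found neither the full class nor a classification of this kind in the literature.

The paper is organized as follows. Section 2 fixes notation. Section 3 constructs the odds-homogeneous copulas and computes their Markov kernels and star products. Section 4 proves the classification, and Section 5 treats iterates and order statistics.

\section{Notation and preliminaries}

We write $\C$ for the class of bivariate copulas, $\Pi$ and $M$ for the product and the minimum copula, $C^t$ for the transpose of $C$, $K_C$ for its Markov kernel and $d_\infty$ for the uniform metric; see \cite{DS}. Lebesgue measure is denoted by $\lambda$, and $Q:=(0,1)^2$. For an open interval $T$, $\Lip(T)$ is the space of Lipschitz functions with compact support in $T$.

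Put $\langle\varphi,\psi\rangle:=\int_0^1\varphi'\psi'\,d\lambda$. If $A$ and $B$ are functions on $[0,1]^2$ whose horizontal and vertical sections are Lipschitz, their star product is
\begin{equation*}
(A*B)(x,y):=\langle A(x,\cdot),B(\cdot,y)\rangle .
\end{equation*}
It maps pairs of copulas to copulas and satisfies $(A*B)^t=B^t*A^t$.

A copula $C$ belongs to $\C^{LSL}$ if $C(\cdot,y)$ and $C(y,\cdot)$ are affine on $[0,y]$ for every $y$, and to $\C^{USL}$ if they are affine on $[y,1]$. By \cite[Theorem 4.1]{MT}, $\C^{LSL}$ is closed under the star product. Passing to survival copulas commutes with the star product, so $\C^{USL}$ is closed as well.

For $t\in(0,1)$ and $s\in\R$ let
$$\logit t:=\log\frac{t}{1-t},\qquad v(t):=t(1-t),\qquad g_s(t):=\frac{e^st}{1-t+e^st},$$
and put $g_{-\infty}:=0$, $g_\infty:=1$. Then $\logit g_s(t)=\logit t+s$ and $g_s'=(v\circ g_s)/v$. For a function $\varphi$ on $(0,1)$ define $\tilde\varphi$ on $\R$ by $\tilde\varphi(\logit t):=\varphi(t)/\sqrt{v(t)}$. If $\varphi\in\Lip(0,1)$ and $\psi$ is Lipschitz, then
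\begin{equation}\label{eq:logit}
\langle\varphi,\psi\rangle=\int_\R\Big(\tilde\varphi'\tilde\psi'+\tfrac14\tilde\varphi\tilde\psi\Big)\,d\lambda .
\end{equation}
Indeed, with $m(\logit t):=\frac12-t$ the left side equals $\int(\tilde\varphi'+m\tilde\varphi)(\tilde\psi'+m\tilde\psi)\,d\lambda$. Integrating by parts and using $m^2-m'=\frac14$ gives \eqref{eq:logit}. This is the classical transformation of the Brownian bridge into an Ornstein--Uhlenbeck process \cite{AD}. The right side of \eqref{eq:logit} is translation invariant, and this symmetry is the source of our third family.

A \emph{tail dependence function} is a concave function $\Lambda$ on $[0,\infty)^2$ that is homogeneous of degree one and satisfies $0\le\Lambda(\xi,\eta)\le\min\{\xi,\eta\}$. Equivalently, $t\mapsto1-\Lambda(t,1-t)$ is a Pickands function. If $C\in\C$ and $\lim_{\varepsilon\downarrow0}C(\varepsilon\xi,\varepsilon\eta)/\varepsilon$ exists for all $\xi,\eta$, the limit is a tail dependence function, called the lower tail dependence function of $C$ (see \cite{Ja,SS}).

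Let $\M$ be the set of Borel measures $\nu$ on $\R$ with $\nu(\R)\le1$ and $\int e^s\,d\nu(s)\le1$. It is closed under convolution, which we denote by $\circledast$. We use the spectral representation in the following form: the formula
\begin{equation*}
\Lambda_\nu(\xi,\eta):=\int_\R\min\{\xi,e^s\eta\}\,d\nu(s)
\end{equation*}
is a bijection from $\M$ onto the set of tail dependence functions. The measure is recovered by letting $\nu((\log\xi,\infty))$ be the right derivative of $\Lambda(\cdot,1)$ at $\xi$.

\section{Odds-homogeneous copulas and their star product}

\begin{Definition}
A copula $C$ is \emph{odds-homogeneous}, $C\in\C^{OH}$, if \eqref{eq:OH} holds on $Q$ for some function $\Lambda:(0,\infty)^2\to\R$ that is homogeneous of degree one.
\end{Definition}

Since $M(x,y)-xy=\min\{x(1-y),y(1-x)\}$, this says that $(C-\Pi)/(M-\Pi)$ depends only on the odds ratio of $x$ and $y$. For $\nu\in\M$ and $x,y\in[0,1]$ put
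$$O_\nu(x,y):=xy+\Lambda_\nu\big(x(1-y),\,y(1-x)\big),$$
and define two probability measures on $[-\infty,\infty]$ by
$$P_0:=\nu+(1-\nu(\R))\,\delta_{-\infty},\qquad P_1:=e^s\nu+\Big(1-\int e^s\,d\nu\Big)\,\delta_{\infty}.$$
For $y\in(0,1)$ let $R_\nu(y,\cdot)$ be the law of $g_S(y)$, where $S$ has law $(1-y)P_0+yP_1$. Put $R_\nu(0,\cdot):=\delta_0$ and $R_\nu(1,\cdot):=\delta_1$.

In statistical terms, $P_0$ and $P_1$ are the laws of a log-likelihood ratio under two hypotheses, and $R_\nu(y,\cdot)$ is the law of the posterior probability when the prior is $y$. This description of binary experiments is classical \cite{To}. Equation \eqref{eq:kernel} below expresses a duality in the sense of Siegmund \cite{Si}.

\begin{Theorem}\label{thm:OH}
We have $\C^{OH}=\{O_\nu:\nu\in\M\}$, and $O_\nu$ has lower tail dependence function $\Lambda_\nu$. For every $y$ and almost every $x$,
\begin{equation}\label{eq:kernel}
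K_{O_\nu}(x,[0,y])=R_\nu(y,(x,1]).
\end{equation}
\end{Theorem}

\begin{proof}
For $y\in(0,1)$ we compute
\begin{align*}
\int\min\{x,z\}\,R_\nu(y,dz)
&=\int_\R(1-y+e^sy)\min\{x,g_s(y)\}\,d\nu(s)+xy\Big(1-\int e^s\,d\nu\Big)\\
&=xy+\int_\R\min\{x(1-y),e^sy(1-x)\}\,d\nu(s)=O_\nu(x,y).
\end{align*}
Hence $O_\nu(x,y)=\int_0^xR_\nu(y,(t,1])\,dt$, and this also holds for $y\in\{0,1\}$. The function $O_\nu$ agrees with $\Pi$ on the boundary of the square. So it is a copula with kernel \eqref{eq:kernel} as soon as
$$R_\nu(y,(t,1])=(1-y)P_0((r,\infty])+yP_1((r,\infty]),\qquad r=\logit t-\logit y,$$
is non-decreasing in $y$. As $r$ decreases in $y$, it suffices to check that $P_0((r,\infty])\le P_1((r,\infty])$. For $r\ge0$ this follows from $e^s\ge1$ on $(r,\infty)$. For $r<0$ it follows by taking complements, from $e^s\le1$ on $(-\infty,r]$.

Conversely, let $C$ be any copula satisfying \eqref{eq:OH}. Then $\Lambda$ is continuous, because $C(\frac12,\cdot)$ is. For $\xi,\eta>0$ we get
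$$\frac{C(\varepsilon\xi,\varepsilon\eta)}{\varepsilon}=\varepsilon\xi\eta+\Lambda\big(\xi(1-\varepsilon\eta),\eta(1-\varepsilon\xi)\big)\longrightarrow\Lambda(\xi,\eta)\qquad(\varepsilon\downarrow0).$$
Thus $\Lambda$ is the lower tail dependence function of $C$, and $\Lambda=\Lambda_\nu$ for some $\nu\in\M$.
\end{proof}

The class $\C^{OH}$ is convex and closed under transposition. The survival copula of $O_\nu$ is $O_\nu^t$, so both tail dependence coefficients of $O_\nu$ equal $\Lambda_\nu(1,1)$. By \eqref{eq:kernel} and Fubini's theorem, every Lipschitz function $F$ with $F(0)=0$ satisfies
\begin{equation}\label{eq:dual}
\langle F,O_\nu(\cdot,y)\rangle=\int F(z)\,R_\nu(y,dz).
\end{equation}

\begin{Theorem}\label{thm:star}
For all $\mu,\nu\in\M$ we have $O_\mu*O_\nu=O_{\mu\circledast\nu}$. In particular, $\C^{OH}$ is closed under the star product, and any two of its members commute.
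\end{Theorem}

\begin{proof}
Apply \eqref{eq:dual} to $F(z)=O_\mu(x,z)=xz+\Lambda_\mu(x(1-z),z(1-x))$. The measure $R_\nu(y,\cdot)$ has mean $O_\nu(1,y)=y$, and the second summand of $F$ vanishes for $z\in\{0,1\}$. By homogeneity, for $y\in(0,1)$,
\begin{align*}
(O_\mu*O_\nu)(x,y)&=xy+\int_\R(1-y+e^sy)\,\Lambda_\mu\big(x(1-g_s(y)),\,g_s(y)(1-x)\big)\,d\nu(s)\\
&=xy+\int_\R\Lambda_\mu\big(x(1-y),\,e^sy(1-x)\big)\,d\nu(s)=O_{\mu\circledast\nu}(x,y).\qedhere
\end{align*}
\end{proof}

Since $\Lambda_{\mu\circledast\nu}(\xi,\eta)=\int_0^\infty\partial_2\Lambda_\mu(\xi,t)\,\partial_1\Lambda_\nu(t,\eta)\,dt$, formula \eqref{eq:OH} embeds the whole semigroup of tail dependence functions of \cite{SS} into $(\C,*)$.

\begin{example}
Let $a\in(0,1)$. The measure $\nu=a\delta_0$ gives the Fr\'echet copula $aM+(1-a)\Pi$. The measure $\nu=\delta_{\log a}$ gives
$$O_\nu(x,y)=xy+\min\{x(1-y),\,ay(1-x)\}.$$
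By \eqref{eq:kernel}, the chain moves from $x$ to $x':=g_{-\log a}(x)$ with probability $a$, and otherwise to the minimum of $x'$ and an independent uniform variable. Up to a change of marginal, this is the Pareto(III) process of \cite{YAR}.
\end{example}

\begin{example}
Every convolution semigroup in $\M$ gives a solution of the Chapman--Kolmogorov equations. Take the normal law $\nu_t$ with mean $-t/2$ and variance $t$, and let $N$ be the standard normal distribution function. Then, with $r=\logit y-\logit x$,
$$O_{\nu_t}(x,y)=xy+x(1-y)\,N\Big(\frac{r}{\sqrt t}-\frac{\sqrt t}{2}\Big)+y(1-x)\,N\Big(-\frac{r}{\sqrt t}-\frac{\sqrt t}{2}\Big).$$
These copulas have the tail dependence functions of the H\"usler--Reiss model \cite{HR} and satisfy $O_{\nu_s}*O_{\nu_t}=O_{\nu_{s+t}}$.
\end{example}

\section{One-generator families closed under the star product}

\subsection{The classification}

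\begin{Definition}\label{def:one}
Let $I,J$ be open intervals, let $\omega$ be a continuous map of $Q$ onto $I$, and let $\Phi:Q\times J\to\R$. A class $\F\subseteq\C$ is a \emph{one-generator family with argument $\omega$} if every member is given on $Q$ by \eqref{eq:form} for some $f:I\to J$, and the following conditions hold.
\begin{itemize}
\item[(G1)] On each of the triangles $\{x<y\}$ and $\{x>y\}$ of $Q$ the function $\omega$ is $C^1$. Its gradient extends continuously to the diagonal of $Q$ from either side and, so extended, vanishes nowhere.
\item[(G2)] For every $p\in Q$ the function $\Phi(p,\cdot)$ is $C^2$ with positive derivative.
\item[(G3)] There is a member $A=C_{f_0}$ with the following property. For every $h\in C_c^\infty(I)$ we have $C_{f_0+\varepsilon h}\in\F$ for all small $|\varepsilon|$, and each horizontal or vertical section of $C_{f_0+\varepsilon h}-A$ has Lipschitz constant $O(|\varepsilon|)$.
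\end{itemize}
\end{Definition}

Condition (G3) says that the family is nonparametric. Its Lipschitz bound may depend on $h$ and on the section. The bound holds automatically if $\Phi(p,\cdot)$ is affine, because copulas are Lipschitz.

\begin{example}\label{ex:fam}
The following classes are one-generator families with $I=(0,1)$.
\begin{itemize}
\item[(i)] $\C^{LSL}$, with $\omega=\max\{x,y\}$ and $\Phi=z\min\{x,y\}$. By \cite{DKMS}, a smooth $f$ with $f(1-)=1$ is admissible if $0\le tf'(t)\le f(t)$, so we may take $f_0(t)=\sqrt t$. The class $\C^{USL}$ is obtained by reflection.
\item[(ii)] $\C^{OH}$, with $\omega=\xi/(\xi+\eta)$ and $\Phi=xy+(\xi+\eta)z$, where $\xi=x(1-y)$ and $\eta=y(1-x)$. Here $1-f$ is a Pickands function, and we may take $f_0(t)=t(1-t)/2$.
\item[(iii)] The Archimax copulas \cite{CFG} belonging to a fixed strict Archimedean generator $\phi$ that is $C^2$ on $(0,1)$. Here
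$$\omega=\frac{\phi(x)}{\phi(x)+\phi(y)},\qquad\Phi=\phi^{-1}\big((\phi(x)+\phi(y))(1-z)\big),\qquad J=(-\infty,1),$$
with $f$ and $f_0$ as in (ii). The Lipschitz bound holds because the sections of $h\circ\omega$ have compact support in $(0,1)$. The choice $\phi=-\log$ gives the extreme-value copulas.
\end{itemize}
\end{example}

\begin{Theorem}\label{thm:main}
Let $\F$ be a one-generator family with argument $\omega$ that is closed under the star product. Then, for some strictly monotone function $e$, one of the following holds:
\begin{itemize}
\item[(a)] $\omega(x,y)=e(\max\{x,y\})$ and $\F\subseteq\C^{LSL}$;
\item[(b)] $\omega(x,y)=e(\min\{x,y\})$ and $\F\subseteq\C^{USL}$;
\item[(c)] $\omega(x,y)=e(\logit y-\logit x)$ and $\F\subseteq\C^{OH}$;
\item[(d)] $\omega(x,y)=e(x)$ on $Q$, or $\omega(x,y)=e(y)$ on $Q$.
\end{itemize}
If $\F$ is also closed under transposition, case (d) does not occur.
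\end{Theorem}

We first differentiate the closure property with respect to the generators of both factors. The most singular part of the resulting identity determines the level curves of $\omega$. The full identity then determines the copulas.

\subsection{The level curves of the argument}

Until the end of the proof, $\F$ satisfies the assumptions of Theorem \ref{thm:main}. So does $\F^t:=\{C^t:C\in\F\}$, with argument $(x,y)\mapsto\omega(y,x)$. Put
$$w(p):=\partial_z\Phi\big(p,f_0(\omega(p))\big)>0,\qquad V_h:=w\cdot(h\circ\omega)\quad\text{on }Q,$$
and $V_h:=0$ on the boundary of the square. For $h\in C_c^\infty(I)$, $V_h$ is the pointwise limit of $(C_{f_0+\varepsilon h}-A)/\varepsilon$, so its sections are Lipschitz by (G3).

Let $L$ be an open interval with compact closure in $I$. Choose $h$ equal to $1$ on $L$, and then equal to the identity on $L$. This shows that, for fixed $x$, the function $w(x,\cdot)$ is locally Lipschitz and
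\begin{equation}\label{eq:bounded}
w(x,t),\quad \partial_2w(x,t),\quad w(x,t)\,\partial_2\omega(x,t)\quad\text{are essentially bounded on }\{t:\omega(x,t)\in L\}.
\end{equation}
The same holds with the roles of the two variables exchanged.

\begin{Lemma}\label{lem:var}
Let $p,q\in Q$ with $\omega(p)=\omega(q)$. For every $B\in\F$ there is a constant $c_B>0$ such that
\begin{equation}\label{eq:first}
(V_h*B)(q)=c_B\,(V_h*B)(p)
\end{equation}
for all $h\in\Lip(I)$. Moreover, there is $\kappa\in\R$ such that for all $h,k\in\Lip(I)$
\begin{equation}\label{eq:second}
(V_h*V_k)(q)=c_A\,(V_h*V_k)(p)+\kappa\,(V_h*A)(p)\,(A*V_k)(p).
\end{equation}
\end{Lemma}

\begin{proof}
We use the following fact. If $\varphi_n\to\varphi$ pointwise with bounded Lipschitz constants, then $\varphi_n'\to\varphi'$ weakly$^*$ in $L^\infty$, so $\langle\varphi_n,\psi\rangle\to\langle\varphi,\psi\rangle$ for every Lipschitz $\psi$.

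The function $\Theta:=\Phi(q,\cdot)\circ\Phi(p,\cdot)^{-1}$ is $C^2$ with $\Theta'>0$, and $C(q)=\Theta(C(p))$ for all $C\in\F$. Let $h,k$ be smooth. Insert $C=C_{f_0+\varepsilon h}*B$ and differentiate at $\varepsilon=0$. This gives \eqref{eq:first} with $c_B=\Theta'((A*B)(p))$. Now insert $B=C_{f_0+\varepsilon k}$ in \eqref{eq:first} and differentiate again. This gives \eqref{eq:second} with $\kappa=\Theta''((A*A)(p))$.

If $h_n$ are mollifications of $h\in\Lip(I)$, then by \eqref{eq:bounded} each section of $V_{h_n}$ converges to that of $V_h$ with bounded Lipschitz constants. So both identities extend to $\Lip(I)$, first in $h$ and then in $k$.
\end{proof}

To a point $p=(x,y)\in Q$ we attach the path
$$\pi_p(t):=\big(\omega(x,t),\,\omega(t,y)\big),\qquad t\in(0,1).$$
It is locally Lipschitz, so its image $\Gamma_p$ is a $\sigma$-compact null set of the plane. Call $t$ \emph{oblique} for $p$ if $t\notin\{x,y\}$ and both components of $\pi_p'(t)$ are non-zero.

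\begin{Lemma}\label{lem:path}
If $\omega(p)=\omega(q)$, then $\pi_p(t)\in\Gamma_q$ for almost every $t$ that is oblique for $p$.
\end{Lemma}

\begin{proof}
Write $p=(x,y)$, $\pi_p=(\sigma,\theta)$, $w_1:=w(x,\cdot)$ and $w_2:=w(\cdot,y)$. The oblique points form an open set, so it suffices to consider a compact interval $T$ of them. Then $G:=\pi_p(T)$ is the graph of a $C^1$ function $\zeta$ with $\zeta'\ne0$. Since $G$ meets each horizontal and each vertical line at most once,
\begin{equation}\label{eq:null}
\text{a product of two finite signed measures, one of them atomless, vanishes on Borel subsets of }G.
\end{equation}

Choose an open interval $L$ with compact closure in $I$ and $G\subset L^2$. Let $\lambda_u$ be Lebesgue measure on $L\cap(-\infty,u)$. For almost every $t$ define signed measures on $L$ by
$$a_t:=w_1(t)\sigma'(t)\,\delta_{\sigma(t)}+w_1'(t)\,\lambda_{\sigma(t)},\qquad b_t:=w_2(t)\theta'(t)\,\delta_{\theta(t)}+w_2'(t)\,\lambda_{\theta(t)},$$
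with $a_t:=0$ if $\sigma(t)\notin L$ and $b_t:=0$ if $\theta(t)\notin L$. By \eqref{eq:bounded} their total variations are essentially bounded. For $h,k\in C_c^\infty(L)$ the product rule gives $\partial_2V_h(x,t)=\int h'\,da_t$ and $\partial_1V_k(t,y)=\int k'\,db_t$. Hence
$$(V_h*V_k)(p)=\int h'\otimes k'\,dm_p,\qquad(V_h*A)(p)=\int h'\,dn_1,\qquad(A*V_k)(p)=\int k'\,dn_2,$$
where
$$m_p:=\int_0^1a_t\otimes b_t\,dt,\qquad n_1:=\int_0^1\partial_1A(t,y)\,a_t\,dt,\qquad n_2:=\int_0^1\partial_2A(x,t)\,b_t\,dt.$$
The measure $n_1$ is atomless, because $\sigma'=0$ almost everywhere on each level set of $\sigma$. By \eqref{eq:null}, every Borel set $E\subseteq G$ satisfies
\begin{equation}\label{eq:mp}
m_p(E)=\int_{\pi_p^{-1}(E)}w_1w_2\,\sigma'\theta'\,d\lambda .
\end{equation}
Define $m_q$ in the same way. It satisfies the analogue of \eqref{eq:mp} for $E\subseteq G$.

By \eqref{eq:second}, the measure $m:=m_q-c_Am_p-\kappa\,n_1\otimes n_2$ annihilates $\varphi\otimes\psi$ whenever $\varphi,\psi\in C_c^\infty(L)$ both have integral zero. Fix $h_0\in C_c^\infty(L)$ with integral one, and apply this to $\varphi-h_0\int\varphi$ and $\psi-h_0\int\psi$ for arbitrary $\varphi,\psi$. We obtain $m=m_1\otimes\lambda+\lambda\otimes m_2$ on $L^2$, with finite signed measures $m_1,m_2$. By \eqref{eq:null}, it follows that $m_q(E)=c_Am_p(E)$ for all Borel sets $E\subseteq G$.

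Take $E:=G\setminus\Gamma_q$. Then $m_q(E)=0$, so the integral in \eqref{eq:mp} vanishes. On $\pi_p^{-1}(G)$ we have $\theta=\zeta\circ\sigma$, and therefore $\sigma'\theta'=\zeta'(\sigma)(\sigma')^2$ almost everywhere. So the integrand does not change sign. It is non-zero on $T$, and thus $T\cap\pi_p^{-1}(E)$ is a null set.
\end{proof}

Off the diagonal let $\varrho:=-\partial_1\omega/\partial_2\omega$ be the slope of the level curves. We regard it as a continuous map into the projective line $\R\cup\{\infty\}$.

\begin{Lemma}\label{lem:slope}
Let $x,t,y\in(0,1)$ be distinct, with $\varrho(x,t)\ne\infty$, $\varrho(t,y)\ne0$ and $(\varrho(x,t),\varrho(t,y))\neq(0,\infty)$. Then
\begin{equation}\label{eq:cocycle}
\varrho(x,y)=\varrho(x,t)\,\varrho(t,y).
\end{equation}
\end{Lemma}

\begin{proof}
Let $u\mapsto p(u)$ be a $C^1$ parametrization of the level curve through $q:=(x,y)$, with $p(0)=q$ and $p'(0)=(\partial_2\omega(q),-\partial_1\omega(q))$. For $(u,t')$ near $(0,t)$ the point $t'$ is oblique for $p(u)$, and the map $(u,t')\mapsto\pi_{p(u)}(t')$ is $C^1$. By Lemma \ref{lem:path} and Fubini's theorem, it sends almost every point of a neighbourhood of $(0,t)$ into the null set $\Gamma_q$. So it is not a local diffeomorphism, and its Jacobian at $(0,t)$ vanishes:
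$$\partial_1\omega(x,t)\,\partial_1\omega(t,y)\,\partial_2\omega(x,y)+\partial_2\omega(x,t)\,\partial_2\omega(t,y)\,\partial_1\omega(x,y)=0.$$
By assumption, the coefficients of $\partial_2\omega(x,y)$ and $\partial_1\omega(x,y)$ are not both zero. This gives \eqref{eq:cocycle}.
\end{proof}

\begin{Lemma}\label{lem:geom}
One of the following holds.
\begin{itemize}
\item[(i)] $\omega$ is one of $e(\max\{x,y\})$, $e(\min\{x,y\})$, $e(x)$, $e(y)$, where $e:(0,1)\to I$ is a $C^1$ diffeomorphism.
\item[(ii)] $\omega(x,y)=e(r(y)-r(x))$, where $r:(0,1)\to\R$ is an increasing $C^1$ diffeomorphism with $r(\frac12)=0$, and $e:\R\to I$ is a locally bi-Lipschitz homeomorphism.
\end{itemize}
\end{Lemma}

\begin{proof}
Suppose first that $\varrho$ takes only the values $0$ and $\infty$. Then it is constant on each triangle. So on each triangle $\omega$ depends on one coordinate, and by continuity it equals $e(x)$ or $e(y)$ there, where $e(t):=\omega(t,t)$. Together with (G1) this gives (i).

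Now suppose that $\varrho(x_0,y_0)\notin\{0,\infty\}$ at some point off the diagonal. Let $d(t)$ be the limit of $\varrho$ at $(t,t)$ from one of the two triangles. It is continuous in $t$ by (G1). If $d(t)\notin\{0,\infty\}$, we apply \eqref{eq:cocycle} to monotone triples converging to $t$ and get $d(t)=d(t)^2$. So $d$ takes values in $\{0,1,\infty\}$ and is constant.

If $d=0$, let $x\to x_0$ from the appropriate side. Then $\varrho(x,y_0)=\varrho(x,x_0)\varrho(x_0,y_0)\to0$. If $d=\infty$, let $y\to y_0$ from the appropriate side. Then $\varrho(x_0,y)=\varrho(x_0,y_0)\varrho(y_0,y)\to\infty$. Both contradict continuity at $(x_0,y_0)$. Hence $d=1$ for both triangles, and $\varrho$ extends continuously to $Q$ with value $1$ on the diagonal.

Any $x\ne y$ can be joined by a strictly monotone chain $x=t_0,\dots,t_n=y$ whose steps are so short that $\varrho(t_{i-1},t_i)\in(0,\infty)$. Induction with Lemma \ref{lem:slope} shows that $\varrho(x,y)\in(0,\infty)$. So \eqref{eq:cocycle} holds for all distinct triples, and by continuity for all triples.

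With $r(x):=\int_{1/2}^x\varrho(t,\frac12)\,dt$ we get $\varrho(x,y)=r'(x)/r'(y)$. This means that $\omega(x,y)=e(r(y)-r(x))$ for some function $e$. By (G1), $e$ is $C^1$ with non-vanishing derivative on either side of $0$, up to and including $0$. Since $I$ is open, $e$ has no global extremum at $0$. So $e$ is strictly monotone and locally bi-Lipschitz.

It remains to show that the open interval $R:=r((0,1))$ is all of $\R$. For $p=(x,x)$ every $t\ne x$ is oblique, and $\Gamma_p=\{(e(u),e(-u)):u\in R-r(x)\}$. As $\omega$ is constant on the diagonal, Lemma \ref{lem:path} shows that all the intervals $R-r(x)$ coincide. This forces $R=\R$.
\end{proof}

\subsection{From the level curves to the copulas}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $B\in\F$, and suppose first that $\omega=e(\max\{x,y\})$. Take $0<x<y<1$ and $\varphi\in\Lip(x,y)$. There is $h\in\Lip(I)$, supported in $e((x,y))$, with $V_h(x,\cdot)=\varphi$. For this $h$ we have $V_h(y,\cdot)=0$. So \eqref{eq:first} with $p=(y,y)$ and $q=(x,y)$ gives $\langle\varphi,B(\cdot,y)\rangle=0$. Hence $B(\cdot,y)$ is affine on $(x,y)$, and therefore on $[0,y]$. The same argument for $\F^t$ shows that $B(y,\cdot)$ is affine on $[0,y]$, which proves (a). If $\omega=e(\min\{x,y\})$, we take $x>y$ and obtain (b) in the same way. The two remaining possibilities in Lemma \ref{lem:geom}(i) form case (d).

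Now assume alternative (ii) of Lemma \ref{lem:geom}, and put $\tau_a(t):=r^{-1}(r(t)+a)$ for $a\in\R$. These maps form a transitive group of diffeomorphisms of $(0,1)$, and $\omega(\tau_ax,\tau_ay)=\omega(x,y)$. We prove (c) in three steps.

\emph{Step 1: rewriting Lemma \ref{lem:var}.} Fix $a$ and $x$, and write $\tau=\tau_a$. Put
$$\alpha(t):=\frac{w(\tau x,\tau t)}{w(x,t)},\qquad\beta_y(t):=\frac{w(\tau t,\tau y)}{w(t,y)},\qquad U\varphi:=(\alpha\varphi)\circ\tau^{-1},\qquad U_y\psi:=(\beta_y\psi)\circ\tau^{-1}.$$
Both $U$ and $U_y$ are bijections of $\Lip(0,1)$ that move supports by $\tau$. As $h$ and $k$ range over $\Lip(I)$, the sections $\varphi=V_h(x,\cdot)$ and $\psi=V_k(\cdot,y)$ range over all of $\Lip(0,1)$. Moreover $V_h(\tau x,\cdot)=U\varphi$ and $V_k(\cdot,\tau y)=U_y\psi$. So for $p=(x,y)$ and $q=(\tau x,\tau y)$, Lemma \ref{lem:var} states that
\begin{align}
\langle U\varphi,B(\cdot,\tau y)\rangle&=c_B\,\langle\varphi,B(\cdot,y)\rangle,\label{eq:U1}\\
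\langle U\varphi,U_y\psi\rangle&=c_A\,\langle\varphi,\psi\rangle+\kappa\,\langle\varphi,A(\cdot,y)\rangle\,\langle A(x,\cdot),\psi\rangle\label{eq:U2}
\end{align}
for all $\varphi,\psi\in\Lip(0,1)$. The constants may depend on $a$, $x$ and $y$.

\emph{Step 2: the maps $\tau_a$ are fractional linear.} Let $\Sigma_y\subseteq(0,1)$ be the support of the second distributional derivative of $A(\cdot,y)$. Equation \eqref{eq:U1} with $B=A$ gives $\Sigma_{\tau_by}=\tau_b(\Sigma_y)$ for all $b\in\R$. Given a compact interval $T\subset(0,1)$, we can therefore choose $y$ such that $\Sigma_y$ is empty or not contained in $T$.

Let $\ell$ be an affine function, and choose $\varphi\in\Lip(0,1)$ with $\varphi=\ell$ on $T$ and $\langle\varphi,A(\cdot,y)\rangle=0$. The last condition is automatic if $\Sigma_y$ is empty. Otherwise it can be met by changing $\varphi$ outside $T$. The right side of \eqref{eq:U2} then vanishes for every $\psi$ supported in $T$, so $U\varphi$ is affine on $\tau(T)$. Since $U$ does not depend on $y$ and $T$ was arbitrary, $(\alpha\ell)\circ\tau^{-1}$ is affine on $(0,1)$.

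The choices $\ell(t)=1$ and $\ell(t)=t$ give affine functions $\ell_0>0$ and $\ell_1$ with
$$\alpha\circ\tau^{-1}=\ell_0,\qquad\tau^{-1}=\ell_1/\ell_0 .$$
An increasing fractional linear bijection of $(0,1)$ is one of the maps $g_s$, so $\tau_a=g_{s(a)}$. The function $s(\cdot)$ is additive and strictly increasing, hence linear. Evaluating at $\frac12$ shows that $r$ is a positive multiple of $\logit$. After rescaling $e$ we may assume that $r=\logit$ and $\tau_a=g_a$. Finally, $(\tau^{-1})'$ is a constant multiple of $\ell_0^{-2}$, so $\alpha$ is a constant multiple of $\sqrt{g_a'}$. In the notation of \eqref{eq:logit} this means that $\widetilde{U\varphi}(s+a)=c\,\tilde\varphi(s)$, with a constant $c>0$ not depending on $\varphi$.

\emph{Step 3: $B$ is odds-homogeneous.} Define $D$ on $\R^2$ by
$$D(\logit t_1,\logit t_2):=\frac{B(t_1,t_2)-t_1t_2}{\sqrt{v(t_1)v(t_2)}}.$$
This is the correlation of two indicator variables, so $|D|\le1$. In \eqref{eq:U1} we may replace $B$ by $B-\Pi$, because $\varphi$ has compact support. Put $s_2=\logit y$ and $\gamma_1:=c_B/c$. By \eqref{eq:logit} and Step 2, the function
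$$j(s):=D(s+a,s_2+a)-\gamma_1D(s,s_2)$$
is a weak solution of $j''=j/4$ on $\R$. It is bounded, hence zero. Applying the same argument to $\F^t$, we obtain positive functions $\gamma_1,\gamma_2$ with
\begin{equation}\label{eq:gamma}
D(s_1+a,s_2+a)=\gamma_1(a,s_2)\,D(s_1,s_2)=\gamma_2(a,s_1)\,D(s_1,s_2)\qquad(a,s_1,s_2\in\R).
\end{equation}

If $D\equiv0$, then $B=\Pi\in\C^{OH}$. Otherwise the open set $\{D\ne0\}$, which by \eqref{eq:gamma} is invariant under diagonal shifts, contains a strip parallel to the diagonal. On this strip $\gamma_1(a,s_2)=\gamma_2(a,s_1)$. So $\gamma_1(a,\cdot)$ is locally constant on $\R$, and hence equal to a constant $\gamma$. Then $D(s_1+na,s_2+na)=\gamma^nD(s_1,s_2)$ for all $n\in\mathbb Z$, and boundedness gives $\gamma=1$.

Thus $D$ depends only on $s_2-s_1$. With $\xi=t_1(1-t_2)$ and $\eta=t_2(1-t_1)$ we conclude that
$$B(t_1,t_2)-t_1t_2=\sqrt{\xi\eta}\;D\big(0,\log(\eta/\xi)\big).$$
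The right side is homogeneous of degree one in $(\xi,\eta)$, which proves (c).

Finally, suppose that $\F=\F^t$ and that (d) holds, say $\omega=e(y)$. For $C\in\F$, the value $C(x,y)$ is determined by $C(\frac12,y)=C^t(y,\frac12)$, which in turn is determined by $C^t(\frac12,\frac12)$. So a member of $\F$ is determined by its value at $(\frac12,\frac12)$. This contradicts (G3) for any $h\not\equiv0$ with $h(e(\frac12))=0$.
\end{proof}

\begin{Corollary}
Among the one-generator families that are closed under the star product and under transposition there are exactly three maximal ones, namely $\C^{LSL}$, $\C^{USL}$ and $\C^{OH}$.
\end{Corollary}

\begin{proof}
The three classes have the stated properties by Example \ref{ex:fam}, \cite[Theorem 4.1]{MT} and Theorem \ref{thm:star}. By Theorem \ref{thm:main}, every such family lies in one of them. It remains to see that none of the three contains another. Only $\C^{OH}$ has asymmetric members. The LSL copula $\min\{x,y\}\sqrt{\max\{x,y\}}$ is not upper semilinear, and it is not odds-homogeneous because its diagonal is not a polynomial. Its survival copula plays the same role for $\C^{USL}$.
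\end{proof}

The theorem also shows that extreme-value copulas cannot be made closed by passing to a subclass satisfying (G3).

\begin{Corollary}
No subclass of the Archimax family in Example \ref{ex:fam}(iii) that satisfies (G3) is closed under the star product.
\end{Corollary}

\begin{proof}
Both partial derivatives of $\omega$ are non-zero, so a closed subclass would fall under case (c). All its diagonals would then have the form $t\mapsto\chi t+(1-\chi)t^2$. They also have the form $t\mapsto\phi^{-1}(2(1-f(\frac12))\phi(t))$, so they commute under composition, and by (G3) there are infinitely many of them. But comparing leading coefficients shows that two polynomials of the above form with distinct values $\chi\ne1$ do not commute.
\end{proof}

\begin{remark}
Case (d) does occur, and we do not classify it further. For $G:=M-\Pi$ and Lipschitz $\varphi$ vanishing at $0$ and $1$ we have $\langle\varphi,G(\cdot,y)\rangle=\varphi(y)$. Hence the asymmetric semilinear copulas $xy+f(y)G(x,y)$ of \cite{DDM} form a closed family, in which the generators are multiplied. The copulas $xy+x(1-x)f(y)$ form another one. Note also that Definition \ref{def:one} does not cover constructions in which the generator is inverted or integrated, such as Archimedean copulas or those of \cite{LZ}.
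\end{remark}

\section{Iterates and order statistics}

Fix $\nu\in\M$, and let $U_0,U_1,\dots$ be a stationary Markov chain with uniform marginals and transition kernel $K_{O_\nu}$. By Theorem \ref{thm:star}, the pair $(U_0,U_n)$ has copula $O_{\nu^{\circledast n}}$. Its tail dependence coefficient is
$$\chi_n:=\int_\R\min\{1,e^s\}\,d\nu^{\circledast n}(s).$$
In $\C^{LSL}$ the limits of iterates form a one-parameter family of idempotents \cite{MT}. In $\C^{OH}$ there are only two.

\begin{Theorem}\label{thm:iter}
If $O_\nu\ne M$, then $H:=\int e^{s/2}\,d\nu(s)<1$, and for every $n\geq1$
$$\chi_n\le H^n,\qquad d_\infty(O_\nu^{*n},\Pi)\le\tfrac14H^n .$$
In particular, $\Pi$ and $M$ are the only idempotent members of $\C^{OH}$.
\end{Theorem}

\begin{proof}
By the Cauchy--Schwarz inequality, $H^2\le\nu(\R)\int e^s\,d\nu\le1$. Equality holds throughout only for $\nu=\delta_0$, which gives $M$. From $\min\{\xi,e^s\eta\}\le\sqrt{\xi\eta}\,e^{s/2}$ we get $\Lambda_{\nu^{\circledast n}}(\xi,\eta)\le\sqrt{\xi\eta}\,H^n$, and both bounds follow.
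\end{proof}

Write $U_{k:n}$ for the $k$-th smallest of $U_0,\dots,U_{n-1}$, and put
$$\Psi(z):=\exp\Big(\sum_{n\ge1}\frac{1-\chi_n}{n}\,z^n\Big),\qquad 0\le z<1.$$
We will use the following identity of Sparre Andersen (\cite{SA}; see \cite[XII.7 and XII.8]{Fel}). Let $(S_n)$ be a random walk with i.i.d.\ real steps, and let $N_n$ be the number of positive terms among $S_1,\dots,S_n$. Then for $\alpha,\beta\in[0,1)$
\begin{equation}\label{eq:SA}
\sum_{n\ge0}\EE\big[\alpha^{N_n}\beta^{n-N_n}\big]=\exp\Big(\sum_{n\ge1}\frac{\alpha^n\,\PP(S_n>0)+\beta^n\,\PP(S_n\le0)}{n}\Big).
\end{equation}
It extends to steps in $[-\infty,\infty)$, or in $(-\infty,\infty]$: replace the infinite value by a finite one and use dominated convergence.

\begin{Theorem}\label{thm:order}
For every $\nu\in\M$, all $u\in(0,1)$ and all $\alpha,\beta\in[0,1)$,
\begin{equation}\label{eq:order}
(1-\alpha)(1-\beta)\sum_{j,k\ge0}\alpha^j\beta^k\,\PP\big(U_{k+1:j+k+1}\le u\big)=\frac{u\,\Psi(\alpha)}{u\,\Psi(\alpha)+(1-u)\,\Psi(\beta)} .
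\end{equation}
In particular, the distribution function of $U_{k:n}$ is a polynomial that depends only on $k$, $n$ and $\chi_1,\dots,\chi_{n-1}$.
\end{Theorem}

\begin{proof}
Put $d:=\beta$ on $[0,u]$ and $d:=\alpha$ on $(u,1]$. Kill the chain at time $n$ with probability $1-d(U_n)$, using independent coins. The event $\{U_{k+1:j+k+1}\le u\}$ says that the $(k+1)$-th visit to $[0,u]$ comes before the $(j+1)$-th visit to $(u,1]$. So the left side of \eqref{eq:order} is the probability $r$ that the chain is killed in $[0,u]$. Thus $r=(1-\beta)F(u)$, where
$$F(y):=\sum_{n\ge0}\EE\big[d(U_0)\cdots d(U_{n-1})\,\mathbf 1\{U_n\le y\}\big].$$
The function $F$ is Lipschitz. By the Markov property and \eqref{eq:dual},
$$F(y)=y+\int_0^1d(t)F'(t)\,K_{O_\nu}(t,[0,y])\,dt=y+\int\Big(\int_0^zd(t)F'(t)\,dt\Big)R_\nu(y,dz).$$
With $F_u:=F-F(u)$, the inner integral equals $\beta F(u)+d(z)F_u(z)$. Hence
$$F_u(y)=y-r+\int d(z)F_u(z)\,R_\nu(y,dz).$$
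Since $\sup d<1$, we may iterate this equation. Let $(Y_n)$ be a Markov chain with kernel $R_\nu$ and $Y_0=u$. Then $F_u(u)=0$ gives
\begin{equation}\label{eq:balance}
\sum_{n\ge0}\EE\big[d(Y_1)\cdots d(Y_n)\,(Y_n-r)\big]=0 .
\end{equation}

We realize $(Y_n)$ as follows. Let $Z\in\{0,1\}$ with $\PP(Z=1)=u$. Given $Z=i$, let $(S_n)$ be a random walk with step law $P_i$, and write $\PP_i$, $\EE_i$ for the conditional probability and expectation. Put $Y_n:=g_{S_n}(u)$. By Bayes' formula, $Y_n$ is the conditional probability of $\{Z=1\}$ given the first $n$ steps. The next step therefore has conditional law $(1-Y_n)P_0+Y_nP_1$, so $(Y_n)$ has kernel $R_\nu$.

Since $Y_k>u$ exactly when $S_k>0$, we have $d(Y_1)\cdots d(Y_n)=\alpha^{N_n}\beta^{n-N_n}$. Also, the factor $Y_n-r$ in \eqref{eq:balance} may be replaced by $Z-r$. Solving for $r$ yields
$$r=\frac{uW_1}{uW_1+(1-u)W_0},\qquad W_i:=\sum_{n\ge0}\EE_i\big[\alpha^{N_n}\beta^{n-N_n}\big].$$
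Finally,
$$\PP_1(S_n>0)-\PP_0(S_n>0)=1-\int_{(-\infty,0]}e^s\,d\nu^{\circledast n}(s)-\nu^{\circledast n}((0,\infty))=1-\chi_n .$$
So \eqref{eq:SA} gives $W_1/W_0=\Psi(\alpha)/\Psi(\beta)$, which proves \eqref{eq:order}. The last assertion follows by comparing coefficients, since $\Psi(0)=1$.
\end{proof}

For $\alpha=0$ the theorem gives the exact law of the sample maxima. Letting the level tend to $1$ yields the extremal index, in a form to be expected from the random walk approximation in \cite{Sm}.

\begin{Corollary}
Suppose that $O_\nu\ne M$, and put $\vartheta:=\exp(-\sum_{n\ge1}\chi_n/n)$. Then $\vartheta>0$, and for every $c>0$
$$\lim_{n\to\infty}\PP\Big(\max_{0\le k\le n}U_k\le1-\frac cn\Big)=e^{-\vartheta c}.$$
\end{Corollary}

\begin{proof}
The series converges by Theorem \ref{thm:iter}, so $\vartheta>0$ and $(1-z)\Psi(z)\to\vartheta$ as $z\uparrow1$. Let $G_n(t):=\PP(\max_{k\le nt}U_k\le1-c/n)$. For $s>0$, take $\alpha=0$, $\beta=e^{-s/n}$ and $u=1-c/n$ in \eqref{eq:order}. This gives
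$$\int_0^\infty se^{-st}G_n(t)\,dt=\frac{u}{u+(1-u)\Psi(e^{-s/n})}\longrightarrow\frac{s}{s+\vartheta c}.$$
The functions $G_n$ are non-increasing with values in $[0,1]$. By Helly's theorem and the uniqueness of Laplace transforms, $G_n(t)\to e^{-\vartheta ct}$ for every $t>0$. Now take $t=1$.
\end{proof}

\end{document}
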